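# DENSITY DECONVOLUTION WITH ASSOCIATED DATA AND ASSOCIATED NOISES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Thuy and Phuong showed that a density of Sobolev smoothness $\alpha>\frac12$ can be deconvolved from i.i.d. ordinary smooth noises of order $\beta\ge1$ at the classical rate $n^{-2\alpha/(2\alpha+2\beta+1)}$ when the signal is an associated stationary sequence with summable covariances. We ask how far the independence of the noises can be relaxed. If the noises are stationary and associated with $\sum_j j^\theta\operatorname{Cov}(\varepsilon_1,\varepsilon_{1+j})<\infty$, $\theta\ge0$, we obtain the rate $n^{-2\alpha/(2\alpha+2\beta+\nu)}$, where $\nu=\max\{1;6/(3+2\theta)\}$, with a logarithmic loss at $\theta=\frac32$. Suppose also that the noise density has all moments and is bounded away from zero on an interval. For each $\theta<\frac32$ we then construct a single noise process with this density for which the exponent is minimax, even when the law of the process is known. Thus association of the signal and association of the noises, each harmless alone, can together cause a polynomial loss.

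*Keywords:* associated process; density deconvolution; dependent noises; minimax lower bound

*MSC 2020:* 62G05, 62G07, 62G20

## 1. Introduction

Let $Y_1,\dots,Y_n$ be observed from the model
$$Y_j=X_j+\varepsilon_j,\qquad j\in\mathbb N.\tag{1.1}$$
A sequence is *associated* in the sense of Esary et al. [4] if any two bounded coordinatewise nondecreasing functions of finitely many of its terms have a nonnegative covariance. For $\theta\ge0$ and $K>0$, let $\mathcal A(\theta,K)$ be the class of strictly stationary, square integrable, associated sequences $\{U_j\}$ with $\sum_{j\ge1}j^\theta\operatorname{Cov}(U_1,U_{1+j})\le K$. Writing $\varphi_X,\varphi_\varepsilon$ for the marginal characteristic functions, we assume:

- (B1) $\{X_j\}\in\mathcal A(0,K)$ has an unknown marginal density $f_X$, and $\int|\varphi_X(t)|^2(1+t^2)^\alpha dt\le L$, where $\alpha>\frac12$ and $L>0$.
- (B2) $\{\varepsilon_j\}\in\mathcal A(\theta,K)$ has a known marginal density $f_\varepsilon$.
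- (B3) The two sequences are independent of each other.
- (B4) $c_1(1+|t|)^{-\beta}\le|\varphi_\varepsilon(t)|\le c_2(1+|t|)^{-\beta}$ for all $t$, where $\beta\ge1$ and $c_1,c_2>0$.

The goal is to estimate $f_X$ with a small mean integrated squared error (MISE).

When both sequences are i.i.d., the classical optimal rate is $n^{-2\alpha/(2\alpha+2\beta+1)}$; see Fan [5]. Dependent observations were studied by Masry [11] under mixing conditions and by Masry [12] under association, with a weighted covariance condition of the above type. Van Zanten and Zareba [16] and Chesneau [2] imposed mixing conditions directly on $\{Y_j\}$. Kulik [8] treated linear processes with i.i.d. noises and remarked that the dependence may be placed in the noises instead.

The closest results to ours are Remark 4.1 of Comte et al. [3] and Theorem 3.8 (a) of Thuy and Phuong [14]. They show that (B1), (B3) and (B4) suffice for the classical rate if the noises are i.i.d.

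The observations remain associated when the noises are only associated, by the argument of Remark 3.3 in [14]. One might therefore expect the classical rate to survive this extension. We show that it does not, and we find the exponent that replaces it. To our knowledge, neither the upper nor the lower bound below was known. The upper bound comes from an $L^3$ covariance inequality for associated pairs. The lower bound comes from an example in which the dependence of the noises hides a slowly changing phase of the signal.

Section 2 recalls the estimator, and Section 3 states the results. The example is described in Section 4, and Section 5 contains the proofs.

## 2. The estimator

We write $\varphi_u(t):=\int u(x)e^{itx}dx$ for the Fourier transform, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $\|\cdot\|:=\|\cdot\|_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constants depending only on fixed parameters. The total variation distance is denoted by TV.

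Put $\widehat\varphi_{Y;n}(t):=n^{-1}\sum_{j=1}^ne^{itY_j}$. For $\delta>0$ and $a>\frac32$, the estimator of [14], which is based on the ridge method of Hall and Meister [7], is
$$\hat f_{X;n,\delta,a}(x):=\frac1{2\pi}\int\frac{\widetilde\varphi(t)\,e^{-itx}}{\max\{|\widetilde\varphi(t)|;1\}}\,dt,\qquad
\widetilde\varphi(t):=\frac{\varphi_\varepsilon(-t)\widehat\varphi_{Y;n}(t)}{\max\{|\varphi_\varepsilon(t)|^2;\delta|t|^a\}}.$$
For a given noise process $\varepsilon=\{\varepsilon_j\}$, we compare its MISE with
$$\mathcal R_n(\varepsilon):=\inf_{\hat f}\ \sup_{\{X_j\}}\mathbb E\|\hat f-f_X\|^2 .$$
The supremum is over all sequences satisfying (B1) and (B3). The infimum is over all estimators based on $Y_1,\dots,Y_n$, and these may use the entire law of $\varepsilon$.

## 3. Convergence results

Throughout the paper,
$$\nu:=\max\Big\{1;\frac6{3+2\theta}\Big\}.$$
We first bound the integrated variance of the empirical characteristic function.

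**Proposition 3.1.** *Under (B1)–(B4) with $\theta\ne\frac32$,*
$$\int_{-T}^T\operatorname{Var}(\widehat\varphi_{Y;n}(t))\,dt\lesssim\frac{T^\nu}n\qquad\text{for all } T\ge1,\ n\ge1.$$
*For $\theta=\frac32$ this holds with an additional factor $\sqrt{\ln(eT)}$. If either sequence is i.i.d., the bound $T/n$ holds for every $\theta\ge0$.*

**Theorem 3.2.** *Assume (B1)–(B4) and take $\delta=n^{-(a+2\beta)/(2\alpha+2\beta+\nu)}$. If $\theta\ne\frac32$, then*
$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim n^{-2\alpha/(2\alpha+2\beta+\nu)},$$
*uniformly over both sequences. For $\theta=\frac32$ this holds with an additional factor $\sqrt{\ln(en)}$.*

The lower bound needs one more assumption:

- (B5) $f_\varepsilon$ has finite moments of all orders and is bounded away from zero on some interval.

The Laplace densities and the Gamma densities with shape parameter at least 1 satisfy (B4) and (B5). So does the compactly supported density $2(1-x)$ on $[0,1]$, for which $\varphi_\varepsilon(t)=2(1+it-e^{it})/t^2$.

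The next theorem is our main result.

**Theorem 3.3.** *Let $f_\varepsilon$ satisfy (B4) and (B5), and let $0\le\theta<\frac32$ and $K>0$. There is a process $\varepsilon$ satisfying (B2), with $\operatorname{Cov}(\varepsilon_1,\varepsilon_{1+j})\lesssim j^{-1-\theta}$, such that for all $\alpha>\frac12$ and $L>0$,*
$$\mathcal R_n(\varepsilon)= n^{-2\alpha/(2\alpha+2\beta+\nu)+o(1)}\qquad\text{as }n\to\infty .$$

**Corollary 3.4.** *Let $f_\varepsilon$ satisfy (B4) and (B5).*

(a) *For every $\theta\ge0$, the supremum of $\mathcal R_n(\varepsilon)$ over the processes satisfying (B2) equals $n^{-2\alpha/(2\alpha+2\beta+\nu)+o(1)}$.*

(b) *Consider associated stationary noises with density $f_\varepsilon$ and covariances $O(j^{-s})$. If $s>\frac52$, then $\mathcal R_n(\varepsilon)\lesssim n^{-2\alpha/(2\alpha+2\beta+1)}$ for each of them. If $1<s<\frac52$, this fails by a power of $n$ for one of them.*

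We add some comments.

- ▷ With merely summable covariances in both sequences, the worst-case rate is $n^{-\alpha/(\alpha+\beta+1)+o(1)}$. This is the rate for i.i.d. noises of order $\beta+\frac12$. For Laplace noises and $\alpha=2$, the exponent drops from $\frac49$ to $\frac25$.
- ▷ The loss is an interaction effect. By the last assertion of Proposition 3.1, the proof of Theorem 3.2 works with $\nu=1$ as soon as one sequence is i.i.d.
- ▷ Applying the pointwise covariance inequality used in [14] to $\{Y_j\}$ would give only $\nu=3$. Theorem 3.2 improves on this for every $\theta$.
- ▷ Our lower bounds determine the exponent, but not the factor $n^{o(1)}$. We make no claim for $\beta<1$, or for $s=\frac52$ in part (b).

## 4. A least favourable example

Assume (B4) and (B5), and let $\theta<\frac32$. The idea is as follows. For stretches of almost $M^2$ consecutive times, the signal concentrates near a lattice of spacing $2\pi/M$. The fine structure of $f_X$ is encoded in the law of the phase of this lattice. The noises carry a random periodic pattern with the same period. Since a shifted copy of the pattern has essentially the same law as the original, the observations say little about the phase.

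Let $\Phi_N(x):=\sum_{|k|<N}(1-|k|/N)e^{ikx}\ge0$ be the Fejér kernel.

**The noises.** Fix $\chi>0$ with $(1+\chi)2\theta/3<1$. For $\ell\ge\ell_0$, choose a prime $p_\ell\in(2^\ell,2^{\ell+1})$ and put
$$M_\ell:=2^{\lfloor\chi\ell\rfloor}p_\ell,\quad N_\ell:=4\lceil M_\ell^{2\theta/3}\rceil,\quad T_\ell:=M_\ell N_\ell,\quad\sigma_\ell:=\ell^{-3}T_\ell^{-1}.$$
We take $\ell_0$ so large that $2N_\ell\le p_\ell$. Then $T_\ell\le M_\ell^2\asymp T_\ell^\nu$.

Let $I=[x_0,x_1]$ be an interval of length at most $\frac12$ on which $f_\varepsilon$ is bounded away from zero. Take a nonzero $C^\infty$ function $w\ge0$ supported in $I$, and set $w_r(x):=(x-x_0)^rw(x)\ge0$. For every $p$ we have $\sum_{r\ge0}\|w_r^{(p)}\|_\infty<\infty$.

Let $Z^\ell_{u,r,d}$, for $\ell\ge\ell_0$, $u\in\mathbb N$, $0\le r<\ell$ and $1\le d\le4N_\ell$, be independent standard normal variables. Put
$$G^\ell_{j,r,d}:=\frac1{M_\ell}\sum_{u=j}^{j+M_\ell^2-1}Z^\ell_{u,r,d},\qquad \overline G^\ell_{j,r,d}:=\max\{-\ell;\min\{G^\ell_{j,r,d};\ell\}\},$$
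$$B^\ell_{j,r}(x):=\frac{\sigma_\ell}{4N_\ell}\sum_{d=1}^{4N_\ell}\overline G^\ell_{j,r,d}\,\Phi_{2N_\ell}\Big(M_\ell x-\frac{\pi d}{2N_\ell}\Big).$$
With $F_\varepsilon$ the distribution function of $f_\varepsilon$, define
$$F_j:=F_\varepsilon-\sum_{\ell\ge\ell_0}\sum_{r<\ell}w_rB^\ell_{j,r},\qquad\varepsilon_j:=F_j^{-1}(U_j),\tag{4.1}$$
where the $U_j$ are i.i.d. uniform on $(0,1)$ and independent of the $Z$'s.

**Proposition 4.1.** *If $\ell_0$ is large enough, each $F_j$ is a distribution function with a density $g_j\ge f_\varepsilon/2$. The process (4.1) satisfies (B2), and $\operatorname{Cov}(\varepsilon_1,\varepsilon_{1+j})\lesssim j^{-1-\theta}$.*

**The signals.** Fix $\eta\in(0,1)$. Given a large $n$, let $\ell$ be the least index with $M_\ell^{2-\eta}T_\ell^{2\alpha+2\beta}\ge n$, and write $M,N,T,\sigma$ for the parameters at this index. Consecutive $M_\ell$ have bounded ratios, so
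$$n\asymp M^{2-\eta}T^{2\alpha+2\beta}.\tag{4.2}$$
Put $R:=M^\eta$, $m:=\lfloor M^{2-\eta}\rfloor$ and $\Delta:=T^{-\alpha}N^{-1/2}$.

Let $q_0$ be the convolution of $\frac2\pi(1+x^2)^{-2}$ with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Then
$$q_0(x)\asymp(1+|x|)^{-4},\qquad|q_0'(x)|\lesssim(1+|x|)^{-5}.\tag{4.3}$$
Set $q(x):=R^{-1}q_0(x/R)$ and $q_\psi(x):=q(x)\Phi_N(Mx-\psi)$. Both are densities, because $\varphi_q(kM)=0$ for $k\ne0$. Denote their distribution functions by $Q$ and $Q_\psi$.

For $\mathcal K:=\{k\in\mathbb N:N/4<k\le N/2\}$ and $\omega\in\{-1,1\}^{\mathcal K}$, let
$$\pi_\omega(\psi):=\frac1{2\pi}\Big(1+\Delta\sum_{k\in\mathcal K}\omega_k\cos k\psi\Big),\qquad0\le\psi<2\pi.$$
Since $\alpha>\frac12$, we have $N\Delta\to0$. Hence $\pi_\omega\ge1/(4\pi)$ for large $n$.

Let $\Pi$ be a Poisson process of points $(z,\psi)\in\mathbb R\times[0,2\pi)$ with intensity $\varrho M^{-2}dz\,\pi_\omega(\psi)d\psi$. Let $S_j$ count its points with $|z-j|\le2M^2$. Call the time $j$ *active for* $(z,\psi)$ if $z\le j<z+m$ and $S_j=1$. With $h:=C_1/M$, put
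$$X_j:=hS_j+\begin{cases}Q_\psi^{-1}(U_j')&\text{if $j$ is active for }(z,\psi),\\ Q^{-1}(U_j')&\text{if $j$ is not active.}\end{cases}\tag{4.4}$$
Here the $U_j'$ are i.i.d. uniform, and $\Pi$, $\{U'_j\}$ and the variables defining the noises are independent.

**Proposition 4.2.** *There are constants $C_1,\varrho>0$ such that, for large $n$ and every $\omega$, the process (4.4) satisfies (B1). Its marginal density is $f_\omega=f_*+\sum_{k\in\mathcal K}\omega_k\tilde f_k$, where $f_*$ and the $\tilde f_k$ do not depend on $\omega$, the $\tilde f_k$ are orthogonal, and $\|\tilde f_k\|^2\asymp\Delta^2M^{-3\eta}$.*

## 5. Proofs

The upper bound rests on the following lemma.

**Lemma 5.1.** *Let $U,V$ be associated and square integrable, with a common density $f\in L^2(\mathbb R)$. Put $\kappa:=\operatorname{Cov}(U,V)$ and $C(t):=\mathbb Ee^{it(U-V)}-|\varphi_f(t)|^2$. Let $u_T$ have Fourier transform $C(t)e^{-t^2/(2T^2)}$. Then*
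$$|C(t)|\le\kappa t^2,\qquad\|u_T\|_1\le2\min\{1;T^2\kappa\},\qquad\|u_T\|_3^3\le16\|f\|^4T^2\kappa .$$

*Proof.* By association, $H(x,y):=\operatorname{Cov}(\mathbf 1_{U>x},\mathbf 1_{V>y})\ge0$. Put $H_0(z):=\int H(y+z,y)\,dy$. Hoeffding's identity (see Lehmann [10] and Newman [13]) gives $\int H_0=\kappa$ and $C(t)=t^2\varphi_{H_0}(t)$. This proves the first bound, which is due to Newman.

It also shows that the distribution $-H_0''$ is the law of $U-V$ minus the density $f*f(-\cdot)$. That density is at most $c_f:=\|f\|^2$, so $H_0''\le c_f$.

Let $\gamma$ be the centred normal density with variance $1/(2T^2)$, and put $H_1:=H_0*\gamma$ and $H_2:=H_1*\gamma$. Then $u_T=-H_2''$ is a difference of two densities, and also $\|u_T\|_1\le\kappa\|(\gamma*\gamma)''\|_1\le2T^2\kappa$. This is the second bound.

For $l=1,2$ and all $x,y$,
$$0\le H_l(x+y)\le H_l(x)+H_l'(x)y+c_fy^2/2 .$$
Minimizing in $y$ gives Glaeser's inequality [6], namely $(H_l')^2\le2c_fH_l$. By the Cauchy–Schwarz inequality,
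$$u_T^2=(H_1'*\gamma')^2\le\big((H_1')^2*\gamma\big)\int\frac{(\gamma')^2}\gamma\le4c_fT^2H_2 .$$
Moreover, $|u_T|\le2c_f-H_2''$. Integrating by parts, we obtain
$$\|u_T\|_3^3\le4c_fT^2\Big(2c_f\kappa+\int(H_2')^2\Big)\le16c_f^2T^2\kappa.\qquad\square$$

*Proof of Proposition 3.1.* Let $\kappa_j,C_j^X$ and $\lambda_j,C_j^\varepsilon$ be the quantities of Lemma 5.1 for $(X_1,X_{1+j})$ and $(\varepsilon_1,\varepsilon_{1+j})$, respectively. By stationarity and (B3),
$$n\operatorname{Var}(\widehat\varphi_{Y;n})=1-|\varphi_X\varphi_\varepsilon|^2+2\sum_{j<n}\Big(1-\frac jn\Big)\Re\big\{|\varphi_\varepsilon|^2C_j^X+|\varphi_X|^2C_j^\varepsilon+C_j^XC_j^\varepsilon\big\}.$$
The left-hand side is nonnegative, so it suffices to bound its integral against $e^{-t^2/T^2}$.

The terms other than $C^X_jC_j^\varepsilon$ contribute at most
$$\int\big(1+2Kt^2|\varphi_\varepsilon(t)|^2+2Kt^2|\varphi_X(t)|^2\big)e^{-t^2/T^2}dt\lesssim T,$$
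because $t^2|\varphi_\varepsilon(t)|^2\le c_2^2$ and $t^2e^{-t^2/T^2}\le T(1+t^2)^\alpha$. This settles the case where one sequence is i.i.d.

For the remaining terms, the inequality $\|u\|_{3/2}^2\le\|u\|_1\|u\|_3$ and Lemma 5.1 give
$$\|u_T\|_{3/2}\lesssim\min\{(T^2\kappa)^{1/6};(T^2\kappa)^{2/3}\}.$$
The constants are uniform, since (B1) and (B4) bound $\|f_X\|$ and $\|f_\varepsilon\|$. Parseval's identity and Hölder's inequality, with the exponents $\frac32$ and $3$ in either order, yield
$$I_j:=\Big|\int C_j^X(t)C_j^\varepsilon(t)e^{-t^2/T^2}dt\Big|\lesssim\min\{T\kappa_j^{1/6}\lambda_j^{1/3};\,T^2\kappa_j^{1/3}\lambda_j^{2/3}\}.$$
Use the first bound for $j\le j_0$ and the second for $j>j_0$. Since $\sum\kappa_j\le K$ and $\sum j^\theta\lambda_j\le K$, Hölder's inequality gives
$$\sum_jI_j\lesssim T\Big(\sum_{j\le j_0}j^{-2\theta/3}\Big)^{1/2}+T^2j_0^{-2\theta/3}.$$
The choice $j_0=\lceil T^\nu\rceil$ gives the stated bounds. $\square$

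*Proof of Theorem 3.2.* Put $T:=n^{1/(2\alpha+2\beta+\nu)}$, so that $\delta=T^{-a-2\beta}$. Projection onto the unit disc does not increase the distance to $\varphi_X(t)$. Hence, as in [14],
$$2\pi\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\le\int_{|\varphi_\varepsilon(t)|^2<\delta|t|^a}|\varphi_X(t)|^2dt+\int\frac{|\varphi_\varepsilon(t)|^2\operatorname{Var}(\widehat\varphi_{Y;n}(t))}{\max\{|\varphi_\varepsilon(t)|^2;\delta|t|^a\}^2}dt .$$
On the domain of the first integral, (B4) gives $1+|t|\gtrsim T$. That integral is therefore $\lesssim T^{-2\alpha}$.

The weight of the variance is $\lesssim T^{2\beta}$ for $|t|\le T$, and $\lesssim T^{2\beta}2^{-l(2a+2\beta)}$ for $2^{l-1}T<|t|\le2^lT$. Apply Proposition 3.1 at $2^lT$ and sum over $l\ge0$. As $2a+2\beta>\nu$, the second integral is $\lesssim T^{2\beta+\nu}/n=T^{-2\alpha}$, with the additional logarithmic factor when $\theta=\frac32$. $\square$

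*Proof of Proposition 4.1.* The $4N_\ell$ translates of $\Phi_{2N_\ell}$ in the definition of $B^\ell_{j,r}$ add up to $4N_\ell$. Thus $|B^\ell_{j,r}|\le\ell\sigma_\ell$, and Bernstein's inequality gives $|(B_{j,r}^\ell)'|\le2\ell^{-2}$. The series in (4.1) is therefore supported in $I$ and has $C^1$ norm $O(1/\ell_0)$. This proves the first assertion.

The process is stationary. Its marginal density is $f_\varepsilon$, since $\mathbb EF_j=F_\varepsilon$ by symmetry. Each $\varepsilon_j$ is a nondecreasing function of the independent variables $Z$ and $U_j$. Association follows from Theorem 2.1 of [4], after conditioning on finitely many of these variables and passing to the martingale limit.

Given the $Z$'s, the noises are independent, with means
$$\mathbb E\varepsilon_1+\sum_{\ell,r}\int w_rB^\ell_{j,r}.$$
The coefficient of $\overline G^\ell_{j,r,d}$ in this expression is $O(2^{-r}\sigma_\ell/N_\ell)$. The sequences $\{\overline G^\ell_{j,r,d}\}_j$ are mutually independent, have variance at most 1, and are uncorrelated at lags $\ge M_\ell^2$. Consequently,
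$$\operatorname{Cov}(\varepsilon_1,\varepsilon_{1+j})\lesssim\sum_{\ell:\,M_\ell^2>j}\frac{\sigma_\ell^2}{N_\ell}\le\sum_{\ell:\,M_\ell^2>j}\ell^{-6}M_\ell^{-2-2\theta}\lesssim j^{-1-\theta}.$$
The middle bound also gives $\sum_jj^\theta\operatorname{Cov}(\varepsilon_1,\varepsilon_{1+j})\lesssim\sum_{\ell\ge\ell_0}\ell^{-6}$. The sum on the left is thus at most $K$ for large $\ell_0$. $\square$

*Proof of Proposition 4.2.* The function $\Phi_N(Mx-\psi)-1$ has a primitive bounded by $2\pi/M$. Integrate by parts over $(-\infty,x]$ if $x\le0$, and over $[x,\infty)$ otherwise. By (4.3),
$$|Q_\psi(x)-Q(x)|\le\frac{2\pi}M\Big(q(x)+\int_{|y|\ge|x|}|q'(y)|\,dy\Big)\lesssim\frac{q(x)}M.$$
Also $q(y)\asymp q(x)$ for $|y-x|\le1$. For a suitable $C_1$ and large $n$, it follows that $Q(x-h)\le Q_\psi(x)\le Q(x+h)$. Hence $|Q_\psi^{-1}-Q^{-1}|\le h$.

Adding a point to $\Pi$ with $|z-j|>2M^2$ does not change $X_j$. Adding any other point raises $hS_j$ by $h$ and changes the second term of (4.4) by at most $h$. So $X_j$ is nondecreasing in $\Pi$, as well as in $U_j'$. By the Harris–FKG inequality, bounded nondecreasing functions of a Poisson process are nonnegatively correlated (Last and Penrose [9], Theorem 20.4). Conditioning on $\Pi$ now shows that the stationary sequence (4.4) is associated.

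The $X_j$ are independent given $\Pi$, and $|X_j-Q^{-1}(U'_j)|\le2hS_j$. They are thus square integrable. For $\varrho\le1$ we get
$$\operatorname{Cov}(X_1,X_{1+j})\le\operatorname{Var}(\mathbb E(X_1\mid\Pi))\le4h^2\mathbb ES_1^2\lesssim\varrho M^{-2}.$$
The covariance vanishes for $j>4M^2$. A small constant $\varrho$ therefore makes the sum of the covariances at most $K$.

A time is active with probability $\pi_*:=\varrho mM^{-2}e^{-4\varrho}\asymp M^{-\eta}$. Averaging over $\psi$ gives the stated form of $f_\omega$, with
$$f_*(x)=\mathbb Eq(x-hS_1),\qquad\tilde f_k(x)=\pi_*\Delta\Big(1-\frac kN\Big)q(x-h)\cos(kM(x-h)).$$
These functions have disjoint Fourier supports, within distance 1 of $0$ and of $\pm kM$, respectively. Since $\|q\|^2\asymp1/R$, the claims about $\tilde f_k$ follow. Finally, the Sobolev integral in (B1) is $\lesssim R^{-1}(1+N\Delta^2T^{2\alpha})=2/R$, which tends to zero. $\square$

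Two more lemmas are needed for Theorem 3.3. The first is a standard form of Assouad's lemma (see Tsybakov [15], Chapter 2). We write $\omega^k$ for $\omega$ with its $k$th sign reversed.

**Lemma 5.2.** *Let $f_\omega=f_*+\sum_k\omega_k\tilde f_k$ with real orthogonal $\tilde f_k$, and let $P_\omega$ be the corresponding law of the data. Every estimator satisfies*
$$\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|^2\ge\frac12\sum_k\|\tilde f_k\|^2\Big(1-\max_\omega\mathrm{TV}(P_\omega,P_{\omega^k})\Big).$$

*Proof.* Estimate $\omega_k$ by the sign of $\Re\int(\hat f-f_*)\tilde f_k$. Each wrong sign contributes at least $\|\tilde f_k\|^2$ to the loss. The error probabilities under $\omega$ and $\omega^k$ add up to at least $1-\mathrm{TV}(P_\omega,P_{\omega^k})$. Now average over $\omega$. $\square$

**Lemma 5.3.** *Assume (B4) and (B5).*

(a) *For every fixed $p\ge0$, $|\varphi_\varepsilon^{(p)}(t)|\le|t|^{-\beta+o(1)}$ as $|t|\to\infty$.*

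(b) *Uniformly in $R\ge1$, we have $q*f_\varepsilon\gtrsim q$. Moreover, for $\tau\in\mathbb R$ and $\int(1+x^6)|u(x)|\,dx<\infty$,*
$$|(qe^{i\tau\cdot})*u|\lesssim q\cdot\max_{0\le p\le6}\ \max_{|t+\tau|\le2}|\varphi_u^{(p)}(t)|.$$

*Proof.* (a) All derivatives of $\varphi_\varepsilon$ are bounded. Let $P>p$ and $0<s\le1$. Taylor's formula and the equivalence of norms on polynomials of degree less than $P$ give
$$s^p|\varphi_\varepsilon^{(p)}(t)|\lesssim\max_{[t,t+s]}|\varphi_\varepsilon|+s^P .$$
With $s=|t|^{-\beta/P}$ we get $|\varphi_\varepsilon^{(p)}(t)|\lesssim|t|^{-\beta+\beta p/P}$, and $P$ is arbitrary.

(b) By (4.3), $(1+|y|)^{-4}\lesssim q(x-y)/q(x)\lesssim(1+|y|)^4$. The left inequality gives the first claim.

Take a Schwartz function $v$ with $\varphi_v=1$ on $[-1,1]$ and $\varphi_v=0$ outside $[-2,2]$. Then $|(qe^{i\tau\cdot})*u|=|q*u_\tau|$, where $u_\tau$ has Fourier transform $\varphi_v(t)\varphi_u(t-\tau)$. By Fourier inversion, $(1+x^6)|u_\tau(x)|$ is at most a constant times the stated maximum. The right inequality above finishes the proof. $\square$

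*Proof of Theorem 3.3.* We use the noises (4.1) and the signals (4.4). By Theorem 3.2 and Proposition 4.1, only the lower bound remains. We show that the observations can almost be simulated from an auxiliary experiment, and then bound the information in that experiment.

Fix integers $D\ge4\beta/\eta$ and $J$, the latter so large that $nNR^{-J}\to0$. This is possible by (4.2). Put
$$N_0:=\frac N{4D},\qquad e_k(x):=e^{ikMx},\qquad b_k:=1-\frac{|k|}N,$$
so that $q_\psi=\sum_{|k|<N}b_ke^{-ik\psi}qe_k$. All estimates below hold for large $n$, uniformly in $\omega$, $\psi$ and the indices.

*Step 1: Separation of frequencies.* There is $\chi'>0$ such that
$$|kM-k'M_{\ell'}|\ge M^{\chi'}\tag{5.1}$$
whenever $0<|k|<N$, $|k'|<2N_{\ell'}$ and $(\ell',k')\ne(\ell,k)$.

First, the difference is nonzero. This is clear if $\ell'=\ell$ or $k'=0$. Otherwise the larger of the primes $p_\ell,p_{\ell'}$ divides exactly one of the two terms, because $|k|<p_\ell$ and $|k'|<p_{\ell'}$.

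If $|k'|M_{\ell'}\le M/2$, then (5.1) is immediate. If not, then $M_{\ell'}^2>M/2$, so $\ell'\ge\ell/3$. The difference is then a nonzero multiple of $2^{\lfloor\chi\ell/3\rfloor}$, which proves (5.1).

Let $E$ be the event that $|G^\ell_{j,r,d}|\le\ell$ for all $j\le n$ and all $r,d$, at our index $\ell$. Since $\ln n\asymp\ell$, we have $\mathbb P(E^c)\le8n\ell Ne^{-\ell^2/2}\to0$. Define
$$\widehat Z_{u,r,k}:=\frac1{\sqrt{4N}}\sum_{d=1}^{4N}Z^\ell_{u,r,d}e^{-i\pi kd/(2N)},\qquad\widehat G_{j,r,k}:=\frac1M\sum_{u=j}^{j+M^2-1}\widehat Z_{u,r,k}.$$
For $0<k<N$, the $\widehat Z_{u,r,k}$ are independent standard complex normal variables, independent of the $\widehat Z_{u,r,0}$. On $E$,
$$B^\ell_{j,r}=\sum_{|k|<2N}s_k\widehat G_{j,r,k}e_k,\qquad s_k:=\frac\sigma{\sqrt{4N}}\Big(1-\frac{|k|}{2N}\Big).$$

Let $g_j^\circ$ be obtained from $g_j$ by replacing each $B_{j,r}^\ell$, at this index only, with $s_0\widehat G_{j,r,0}$. Put $v_{r,k}:=-s_k(qe_k)*(w_re_k)'$. On $E$, for $j\le n$ and $0<k<N$,
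$$q*g_j\approx q*g_j^\circ,\qquad(qe_k)*g_j\approx(qe_k)*f_\varepsilon+\sum_{r<\ell}\widehat G_{j,r,k}v_{r,k},\tag{5.2}$$
with $L^1$ errors $O(M^{-p})$ for every $p$.

To see this, note that each omitted term is, up to sign, a Fourier coefficient of some $B^{\ell'}_{j,r}$ times $(qe_k)*(w_re^{i\tau\cdot})'$. Here $|\tau-kM|\ge M^{\chi'}$, with $k=0$ in the first formula. The Fourier transform of $(w_re^{i\tau\cdot})'$ is $-it\varphi_{w_r}(t+\tau)$. By Lemma 5.3 (b), the convolution has $L^1$ norm $O(M^{-p})$, with constants summable in $r$. The absolute Fourier coefficients of $B^{\ell'}_{j,r}$ add up to at most $4N_{\ell'}\ell'\sigma_{\ell'}$, which is summable in $\ell'$. This proves (5.2).

*Step 2: Absorbing the high frequencies of $f_\varepsilon$.* For $N_0<k<N$, we choose complex numbers $\mu_{r,k}$, $r<J$, such that
$$y_k:=f_\varepsilon+s_k\sum_{r<J}\mu_{r,k}(w_re_k)'\quad\text{satisfies}\quad\int x^py_k(x)e_{-k}(x)\,dx=0\quad(0\le p<J).$$
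This is a linear system with matrix
$$s_k\Big(ikM\int x^pw_r+\int x^pw_r'\Big)_{p,r<J}.$$
The matrix $(\int x^pw_r)$ is invertible, since it pairs two bases of the polynomials of degree less than $J$ in $L^2(w\,dx)$. We have $kM\asymp T$ and $s_kkM\asymp\ell^{-3}N^{-1/2}$. The system is therefore solvable for large $n$, and Lemma 5.3 (a) gives
$$|\mu_{r,k}|\le N^{1/2}T^{-\beta}M^{o(1)}.\tag{5.3}$$
In particular, $\int|x|^J|y_k|\lesssim1$. Taylor's formula for $q$ and the vanishing moments yield
$$\Big\|(qe_k)*f_\varepsilon-\sum_{r<J}\mu_{r,k}v_{r,k}\Big\|_1=\|q*(y_ke_{-k})\|_1\lesssim\|q^{(J)}\|_1\lesssim R^{-J}.$$

Set $\mu_{r,k}:=0$ if $r\ge J$ or $0<k\le N_0$. Combining the last estimate with (5.2), we get on $E$
$$\begin{aligned}q_\psi*g_j\approx{}&q*g_j^\circ+2\Re\sum_{0<k\le N_0}b_ke^{-ik\psi}(qe_k)*f_\varepsilon\\&+2\Re\sum_{0<k<N}\sum_{r<\ell}b_ke^{-ik\psi}(\widehat G_{j,r,k}+\mu_{r,k})v_{r,k},\end{aligned}\tag{5.4}$$
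with an $L^1$ error $o(1/n)$.

*Step 3: The auxiliary experiment.* Since $\beta\ge1$, Lemma 5.3 gives
$$\sum_{0<|k|<N}|(qe_k)*f_\varepsilon|\le M^{-1+o(1)}q .$$
Hence $q_\psi*g_j\ge\frac12q_\psi*f_\varepsilon\ge2cq$ for a constant $c\in(0,\frac12]$. Write the second term on the right of (5.4) as $cqA_\psi$. Then
$$|A_\psi|\le\xi:=M^{-1+o(1)},\qquad\int A_\psi q=0,\qquad\int_0^{2\pi}A_\psi(y)\,d\psi=0.\tag{5.5}$$
It follows that
$$q_\psi*g_j=cq(1+A_\psi)+(1-c)\tilde g_j\tag{5.6}$$
for a probability density $\tilde g_j$.

Let $\mathcal G$ consist of the positions $z$ of the points of $\Pi$, all $Z^{\ell'}$ with $\ell'\ne\ell$, and all $\widehat Z_{u,r,0}$. Its law does not depend on $\omega$. It determines the $S_j$, the active times and the $g_j^\circ$.

Consider a point $(z,\psi)$ with an active time in $[1,n]$. Let $\mathcal U_z$ be the union of the sets $\{j,\dots,j+M^2-1\}$ over these active times, so that $|\mathcal U_z|\le2M^2$. If $j$ and $j'$ are active for different points $z$ and $z'$, then $|z'-j|>2M^2$, and so $|j-j'|>M^2$. The sets $\mathcal U_z$ are therefore disjoint.

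To the point $(z,\psi)$ attach a *block* consisting of
$$W_{u,r,k}:=e^{-ik\psi}\Big(\widehat Z_{u,r,k}+\frac{\mu_{r,k}}M\Big)\qquad(u\in\mathcal U_z,\ r<\ell,\ 0<k<N)$$
and of new variables $V_1,\dots,V_m$ which, given everything else, are i.i.d. with density $q(1+A_\psi)$. In the auxiliary experiment one observes $\mathcal G$ and all the blocks. Denote its law by $P'_\omega$.

Given $\Pi$ and the $Z$'s, the variables $Y_j-hS_j$ are independent. Their densities are (5.6) at active times and $q*g_j$ at other times. At an active time,
$$e^{-ik\psi}(\widehat G_{j,r,k}+\mu_{r,k})=\frac1M\sum_{u=j}^{j+M^2-1}W_{u,r,k}.$$
Thus, by (5.2) and (5.4), on $E$ each of $q*g_j$ and $\tilde g_j$ is within $o(1/n)$ in $L^1$ of a function computed from the auxiliary data without knowing $\omega$. Replacing this function by its normalized positive part at most doubles the error. (If the positive part vanishes, use $q$.)

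Now simulate $Y_j-hS_j$ as follows. At an inactive time, draw from the approximation of $q*g_j$. At the $l$th active time of a point, output its $V_l$ with probability $c$, and otherwise draw from the approximation of $\tilde g_j$.

Given $\Pi$ and the $Z$'s, the outputs are independent, and on $E$ their densities are within $o(1/n)$ of the true ones. The law $P_\omega$ of $(Y_1,\dots,Y_n)$ therefore satisfies
$$\mathrm{TV}(P_\omega,P_{\omega^k})\le\mathrm{TV}(P'_\omega,P'_{\omega^k})+o(1).\tag{5.7}$$

*Step 4: The information in one block.* Given $\mathcal G$, the blocks are independent. Fix one of them. Let $\mathbb E_0$ refer to the law under which its entries are independent, the $W$'s are standard complex normal, and the $V$'s have density $q$.

The standard complex normal law is rotation invariant. Given $\psi$, the likelihood ratio of the block is thus $\Lambda_\psi=\Lambda_\psi'\Lambda_\psi''$, where
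$$\Lambda'_\psi=\exp\Big(\frac2M\Re\sum_{u,r,k}\overline W_{u,r,k}e^{-ik\psi}\mu_{r,k}-\zeta\Big),\qquad\Lambda''_\psi=\prod_{l=1}^m(1+A_\psi(V_l)),$$
and $\zeta:=|\mathcal U_z|M^{-2}\sum_{r,k}|\mu_{r,k}|^2$. By (5.3) and (5.5),
$$\zeta\le N^2T^{-2\beta}M^{o(1)}\le M^{-2+o(1)},\qquad m\xi^2\le M^{-\eta+o(1)}.\tag{5.8}$$

We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and the linear terms in $\ln\Lambda_\psi$ integrate to zero in $\psi$. Jensen's inequality therefore gives, for every value of the block,
$$\frac1{2\pi}\int_0^{2\pi}\Lambda_\psi\,d\psi\ge e^{-\zeta-m\xi^2}\ge\frac12 .$$
So the likelihood ratio $L_\omega:=\int\Lambda_\psi\pi_\omega(\psi)\,d\psi$ is at least $\frac14$. Consequently,
$$\mathbb E_0\big(\sqrt{L_\omega}-\sqrt{L_{\omega^k}}\big)^2\le4\Delta^2\mathbb E_0\Gamma_k^2,\qquad\Gamma_k:=\frac1{2\pi}\int_0^{2\pi}\Lambda_\psi\cos k\psi\,d\psi.\tag{5.9}$$

Expand the product $\Lambda''_\psi$, and let $\Lambda^\circ_\psi$ be the sum of the terms with at most $D$ factors $A_\psi(V_l)$. This is a trigonometric polynomial in $\psi$ of degree at most $DN_0=N/4$. It does not contribute to $\Gamma_k$ for $k\in\mathcal K$.

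By (5.5), the terms of the expansion are orthogonal under $\mathbb E_0$. Hence
$$\mathbb E_0(\Lambda_\psi''-\Lambda^\circ_\psi)^2\le\sum_{l>D}\frac{(m\xi^2)^l}{l!}\le M^{-\eta(D+1)+o(1)}\le T^{-2\beta},$$
where we used $T\le M^2$ and $\eta D\ge4\beta$. By independence,
$$\mathbb E_0(\Lambda_\psi-\Lambda''_\psi)^2\le(e^{2\zeta}-1)e^{m\xi^2}\lesssim\zeta .$$
Bessel's inequality in $\psi$, together with (5.8), now gives
$$\sum_{k\in\mathcal K}\mathbb E_0\Gamma_k^2\le\sup_\psi\mathbb E_0(\Lambda_\psi-\Lambda^\circ_\psi)^2\le N^2T^{-2\beta}M^{o(1)}.\tag{5.10}$$

*Step 5: Conclusion.* The expected number of blocks is at most $\varrho(n+m)M^{-2}\lesssim nM^{-2}$. The squared Hellinger distance dominates $\mathrm{TV}^2$ and is subadditive over independent blocks. The right-hand side of (5.9) does not depend on $\omega$. Summing over the blocks, averaging over $\mathcal G$, and using (5.10) and (4.2), we obtain
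$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\max_\omega\mathrm{TV}^2(P'_\omega,P'_{\omega^k})\le\frac1N\cdot\frac n{M^2}\cdot\Delta^2N^2T^{-2\beta}M^{o(1)}=M^{-\eta+o(1)}\to0.$$
By (5.7), Lemma 5.2 and Proposition 4.2,
$$\mathcal R_n(\varepsilon)\gtrsim N\Delta^2M^{-3\eta}\ge T^{-2\alpha-3\eta}.$$
From (4.2) and $M^2\asymp T^\nu$ we have $n\gtrsim T^{2\alpha+2\beta+\nu-\eta}$. Hence
$$\mathcal R_n(\varepsilon)\gtrsim n^{-(2\alpha+3\eta)/(2\alpha+2\beta+\nu-\eta)}.$$
The process $\varepsilon$ does not depend on $n$, $\alpha$, $L$ or $\eta$. Since $\eta\in(0,1)$ is arbitrary, the theorem follows. $\square$

*Proof of Corollary 3.4.* (a) By Theorems 3.2 and 3.3, it remains to prove the lower bound for $\theta\ge\frac32$. This is the classical bound for i.i.d. sequences, which we check under our assumptions. (Hypercubes of band-limited perturbations are also used by Belomestny and Goldenshluger [1].)

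Let both sequences be i.i.d., put $T:=\lceil n^{1/(2\alpha+2\beta+1-\eta)}\rceil$, and take
$$f_\omega(x):=q(x)\Big(1+T^{-\alpha-1/2}\sum_{T<k\le2T}\omega_k\cos3kx\Big).$$
Here $R$ is a constant, large enough for (B1) to hold. For large $n$ we have $f_\omega\ge q/2$, so $f_\omega*f_\varepsilon\gtrsim q$. By Lemma 5.3, the squared Hellinger distance between $P_\omega$ and $P_{\omega^k}$ is at most $nT^{-2\alpha-1-2\beta+o(1)}\to0$. Lemma 5.2 gives $\mathcal R_n(\varepsilon)\gtrsim T^{-2\alpha}$, and $\eta\in(0,1)$ is arbitrary.

(b) If $s>\frac52$, apply Theorem 3.2 with $\frac32<\theta<s-1$ and a sufficiently large $K$. If $1<s<\frac52$, apply Theorem 3.3 with $\theta=s-1$. $\square$
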